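# A Square-Root Law for Estimating the Evidence of Logistic Gaussian Process Models from a Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many of $N$ data points must be read to estimate the log-marginal likelihood of a logistic Gaussian process classifier with prior variance at most one. Suppose the kernel matrix has effective dimension at most $d\ge1$. For large $N$ and small $\varepsilon$, the worst-case number of points needed for additive error $\varepsilon N$ is
$$\Theta\Big(\min\big\{N,\ \sqrt{Nd}\,\varepsilon^{-3/2}+\sqrt N\,\varepsilon^{-2}\big\}\Big).$$
The upper bound is attained by random subsets whose size is chosen by a stopping rule that does not know $d$. The rule is correct with high probability on every dataset. It applies to all suitably normalized concave Lipschitz log-likelihoods, including Laplace and Huber regression with targets in $[-1,1]$. The lower bound holds even for algorithms that are given all inputs and choose labels adaptively. For Laplace regression, the same rate is optimal when $\varepsilon$ is below a constant multiple of $1/\sqrt{\log 2d}$. For Gaussian noise, no sublinear guarantee holds on all datasets.

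## 1 INTRODUCTION

The marginal likelihood, or evidence, of a Gaussian process (GP) model couples all $N$ observations. A simple way to reduce its cost is to use a random subset of the data, and this often competes well with more elaborate approximations (Chalupka et al., 2013). The difficulty is knowing how large the subset has to be.

Bartels et al. (2023a) propose to let the user specify an accuracy and let the algorithm decide when it has read enough. Their method for GP regression stops a Cholesky decomposition once an upper and a lower bound on the full evidence are close. These bounds hold in expectation, for independent data, under the assumption that prediction errors do not grow with more data. The authors leave a high-probability guarantee open. Their stated aim is a cost that does not depend on redundant data.

This program raises three questions: 1) for which models a subset can certify the full evidence without any assumption on how the data arose, 2) how to recognize that the subset is large enough, and 3) whether some other method could read less.

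The answer to the first question depends on the tails of the likelihood. With Gaussian noise, one unread point can shift the log-evidence by order $N$ (Remark 5). For concave Lipschitz log-likelihoods, we show that certification is always possible. The second question is answered by a stopping rule that monitors the effective dimension of the subset. For the third, we prove that with the logistic likelihood this rule is worst-case optimal up to an absolute constant, jointly in the number of points, the effective dimension and the accuracy.

At a fixed small accuracy, the optimal subset size is $\sqrt{Nd}$, the geometric mean of the dataset size and its effective dimension. Most redundant data can therefore be skipped, but the worst-case cost grows with $N$ even when $d=1$.

## 2 BACKGROUND

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

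### 2.1 Gaussian process models

A dataset is any fixed sequence $(x_i,y_i)_{i=1}^N$. The prior is $f\sim\mathcal{GP}(0,k)$, and the likelihood is $p(y\mid f(x)=t)=\exp(-\ell_y(t)-c_0)$ with a known constant $c_0$.

**Assumption A.** We have $k(x,x)\le1$. Each $\ell_y$ is convex, nonnegative and $1$-Lipschitz, with $\ell_y(0)\le 1$.

Examples are the logistic loss $\log(1+e^{-yt})$ with $y=\pm1$, the Laplace loss $|y-t|$ with $|y|\le1$, and the Huber loss with unit threshold and $|y|\le1$.

Write the kernel matrix $K$ as the Gram matrix of vectors $\phi_1,\dots,\phi_N$ in the unit ball, and put $\ell_i=\ell_{y_i}$. Then $\log p(\boldsymbol y)=-\mathcal E-Nc_0$, where
$$\mathcal E=-\log \mathbb E_{w\sim\mathcal N(0,I)}\exp\Big(-\sum_{i=1}^N\ell_i(\langle\phi_i,w\rangle)\Big).$$
An algorithm knows $N$ and the model. It *reads* a point by choosing an index $i$, possibly adaptively and at random, and receiving $(x_i,y_i)$.

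### 2.2 The effective dimension

For $S\subseteq\{1,\dots,N\}$ with kernel submatrix $K_S$, define
$$d(S)=\operatorname{tr}\big[K_S(K_S+I)^{-1}\big].$$
The effective dimension of the dataset is $d_N=d(\{1,\dots,N\})$, which is at most the rank of $K$. A *$\theta$-subset* contains each index independently with probability $\theta$. We write $\bar d(\theta)$ for its expected effective dimension.

### 2.3 Related work

Besides Bartels et al. (2023a), the closest work on GPs is Bartels et al. (2023b), who give a high-probability stopping rule for the log-determinant alone. Variational methods (Hensman et al., 2015) provide lower bounds on the evidence, but no accuracy that can be prescribed in advance.

Our estimator is the optimal value of a regularized empirical risk. On the scale of the average loss, its regularization parameter is $1/N$. The standard bound for regularized objectives (Sridharan et al., 2008) requires a sample size at least linear in the inverse of this parameter. So do the sampling coresets of Curtin et al. (2019), Alishahi and Phillips (2024) and Alishahi et al. (2026), which approximate the whole objective. These results give no saving in our setting.

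Estimating an optimal value can be much easier than finding a minimizer. Kong and Valiant (2018) show this for least squares, and for classification with Gaussian inputs and a correctly specified model. Lower bounds for learning therefore do not transfer to our problem. The closest such bounds are due to Hazan et al. (2014). To find a logistic predictor of norm at most $D$ with excess loss $\varepsilon$, they require $\Omega(D\varepsilon^{-3/2})$ samples in one dimension and $\Omega(D\varepsilon^{-2})$ in two. With $D=\sqrt N$, these have the form of our two terms at constant $d$. We borrow their device of balancing many short inputs against a few long, misclassified ones.

Several other ideas in the proofs have precedents. The upper bound expands around the population minimizer, as do Carmon et al. (2023). It uses a variant of offset complexities (Liang et al., 2015) and Gaussian integration by parts (Stein, 1981). The lower bound combines secret sharing (Shamir, 1979), recursive amplification (Valiant, 1984), the local relaxations of linear programming decoding (Feldman et al., 2005), and tight frames whose small submatrices have small norm (Lyubarskii and Vershynin, 2010).

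## 3 METHODOLOGY

This section explains the method and states the results. Complete proofs are in the appendix.

### 3.1 Intuition on the square root

The posterior mode has norm $O(\sqrt N)$. If this norm is spread over $d$ directions, latent values can be of order $s=\sqrt{N/d}$ in each of them. A misclassified point then has loss of order $s$. With $s$ such points per direction, their total loss is of order $ds^2=N$. These points make up a fraction $1/s$ of the data, so seeing one per direction takes about $ds=\sqrt{Nd}$ reads.

This count is only a heuristic. Our results show that no dataset is harder than it suggests, and that no estimator can improve on it in the worst case.

### 3.2 Stopping strategy

Given a $\theta$-subset $S$, we weight its likelihood by $1/\theta$ and compute
$$F_\theta(S)=\min_w\Big\{\frac1\theta\sum_{i\in S}\ell_i(\langle\phi_i,w\rangle)+\frac12\|w\|^2\Big\}.$$
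This value depends only on $K_S$ and the targets in $S$.

Fix $\varepsilon,\delta\in(0,1)$, and set $\kappa=8\log(4/\delta)$ and $C_0=3\cdot10^7$. For $j=0,1,\dots$, let $M_j=2^j\cdot432\sqrt N/\varepsilon^2$ and $\theta_j=M_j/N$, and proceed as follows.

1. If $\theta_j\ge1$, read the whole dataset and return $\mathcal E$.
2. Otherwise, read a $\theta_j$-subset $S_j$. These subsets may be nested. Continue with $j+1$ unless
$$\varepsilon^3M_j^2\ \ge\ 2C_0N\,\big(d(S_j)+\kappa\big).\tag{1}$$
3. If (1) holds, draw an odd number, between $\kappa$ and $\kappa+2$, of fresh independent $\theta_j$-subsets. Return the median of their values $F_{\theta_j}$.

### 3.3 Bound on the estimation error

**Theorem 1.** *Let Assumption A hold. Let $S$ be a $\theta$-subset with $0<\theta\le1$, and put $M=\theta N$. For every dataset and every $0<\eta\le1/2$,*
$$\frac1N\,\mathbb E\,\big|F_\theta(S)-\mathcal E\big|\ \le\ 4\eta+\frac{1025\,N\bar d(\theta)}{\eta^2M^2}+\Big(\frac{3\sqrt N}{M}\Big)^{1/2}.$$

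The bound involves the effective dimension of the subset only. This is why it can be checked without reading the remaining data.

### 3.4 Validity and optimality of the stopping condition

**Theorem 2.** *Let Assumption A hold. On every dataset, the rule of Section 3.2 returns $\hat{\mathcal E}$ with $\mathbb P(|\hat{\mathcal E}-\mathcal E|>\varepsilon N)\le\delta$. The expected number of points read is*
$$O\Big(\kappa\big[\sqrt{N(d_N+\kappa)}\,\varepsilon^{-3/2}+\sqrt N\,\varepsilon^{-2}\big]\Big).$$

Relative error follows from the stopping condition of Bartels et al. (2023a). For $j=1,2,\dots$, run the rule with $\varepsilon=2^{-j}$ and failure probability $\delta/(2j^2)$. Let $[\mathcal L,\mathcal U]$ be the interval with centre $-\hat{\mathcal E}-Nc_0$ and radius $2^{-j}N$. Return its centre as soon as the run is exact, or as soon as $\mathcal L,\mathcal U$ have the same sign and $\mathcal U-\mathcal L<2r\min(|\mathcal L|,|\mathcal U|)$.

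**Corollary 3.** *Let Assumption A hold and let $0<r\le1$. With probability at least $1-\delta$, this procedure estimates $\log p(\boldsymbol y)$ with relative error at most $r$, and stops no later than the first $j$ with $2^{-j}N\le r|\log p(\boldsymbol y)|/4$.*

Let $M^*(N,d,\varepsilon)$ be the smallest worst-case number of reads with which a randomized algorithm can estimate $\log p(\boldsymbol y)$ to within $\varepsilon N$. We require success probability $2/3$ for every kernel and dataset with $k(x,x)\le1$ and $d_N\le d$.

**Theorem 4.** *There are absolute constants $N_0$ and $\varepsilon_0>0$ such that, for all $N\ge N_0$ and $d\ge1$,*
$$M^*(N,d,\varepsilon)=\Theta\Big(\min\big\{N,\ \sqrt{Nd}\,\varepsilon^{-3/2}+\sqrt N\,\varepsilon^{-2}\big\}\Big)$$
*in each of the following cases:*

*(a) the likelihood is logistic and $0<\varepsilon\le\varepsilon_0$;*

*(b) the loss is $|y-t|$ with $|y|\le1$, and $0<\varepsilon\le\varepsilon_0/\sqrt{\log 2d}$.*

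*Both lower bounds hold for the linear kernel on the unit ball. In case (a), the lower bound holds even if all inputs are revealed for free.*

**Remark 5 (Gaussian noise).** The Lipschitz condition cannot simply be dropped. Take the linear kernel on $\mathbb R$ and Gaussian noise of unit variance. Let $N-1$ points equal $(N^{-1/2},1)$, and hide one point $(x,0)$ with $x\in\{0,1\}$ at a random position. The log-determinant is $O(1)$, and
$$\boldsymbol y^\top(K+I)^{-1}\boldsymbol y=N-\frac N{2+x^2}+O(1).$$
The two log-evidences differ by $N/12+O(1)$. Error $N/25$ therefore requires $\Omega(N)$ reads, although $d_N\le1$. This does not contradict the bounds in expectation of Bartels et al. (2023a).

### 3.5 Practical implementation

If $L$ is the Cholesky factor of $K_S+I$, then $d(S)=|S|-\|L^{-1}\|_F^2$. With nested subsets, condition (1) can thus be checked as the factor is extended block by block. Step 3 solves convex problems of the same size as the subsets.

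The rule benefits when small subsets have small effective dimension. Suppose $d(S)\le A|S|^a$ for all $S$, with $a<1$. For fixed $A,a,\varepsilon,\delta$, condition (1) then holds with high probability at some $M_j=O(N^{1/(2-a)})$. See Janz et al. (2026) for such growth bounds for standard kernels.

Our theorems count points read. They do not address the cost of evaluating the exact integral in Step 1. The constants are not optimized and are too large for direct use, and we report no experiments.

## 4 CONCLUSIONS

For normalized concave Lipschitz log-likelihoods, a subset can certify the evidence of any dataset, and its own effective dimension indicates when to stop. For logistic classification, the resulting subset size is worst-case optimal up to a constant factor. Neither a different estimator nor an adaptive choice of points improves the rate.

Two questions remain open here. Our lower bound for Laplace regression restricts $\varepsilon$ in terms of $d$. Our hard instances also use the linear kernel, so a particular stationary kernel may allow smaller subsets.

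### References

Alishahi, M., Munteanu, A., Omlor, S. and Phillips, J. M. (2026). Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.

Alishahi, M. and Phillips, J. M. (2024). No dimensional sampling coresets for classification. *ICML*.

Bartels, S., Stensbo-Smidt, K., Moreno-Muñoz, P., Boomsma, W., Frellsen, J. and Hauberg, S. (2023a). Adaptive Cholesky Gaussian processes. *AISTATS*. arXiv:2202.10769.

Bartels, S., Boomsma, W., Frellsen, J. and Garreau, D. (2023b). Kernel-matrix determinant estimates from stopped Cholesky decomposition. *JMLR* 24.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Carmon, D., Livni, R. and Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

Chalupka, K., Williams, C. K. I. and Murray, I. (2013). A framework for evaluating approximation methods for Gaussian process regression. *JMLR* 14.

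Curtin, R. R., Im, S., Moseley, B., Pruhs, K. and Samadian, A. (2019). On coresets for regularized loss minimization. arXiv:1905.10845.

Feldman, J., Wainwright, M. J. and Karger, D. R. (2005). Using linear programming to decode binary linear codes. *IEEE Trans. Inf. Theory* 51.

Hazan, E., Koren, T. and Levy, K. Y. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.

Hensman, J., Matthews, A. and Ghahramani, Z. (2015). Scalable variational Gaussian process classification. *AISTATS*.

Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory* 56.

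Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4.

Shamir, A. (1979). How to share a secret. *Comm. ACM* 22.

Sridharan, K., Shalev-Shwartz, S. and Srebro, N. (2008). Fast rates for regularized objectives. *NIPS*.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Valiant, L. G. (1984). Short monotone formulae for the majority function. *J. Algorithms* 5.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

## A PROOF SKETCH

The quantity $\mathcal E$ is within $\frac32\sqrt{Nd_N}$ of the value at the mode,
$$F=\min_w\Big\{\sum_{i=1}^N\ell_i(\langle\phi_i,w\rangle)+\tfrac12\|w\|^2\Big\}.$$
Both bounds therefore reduce to statements about $F$.

For the upper bound, the danger is that the subset overfits. Because losses are nonnegative, moving away from the full mode incurs an $\ell_1$ penalty relative to the linearized objective, up to a small additive error. This penalty limits the gain from overfitting to a multiple of $d(S)/\theta^2$ (Appendix B).

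For the lower bound, we hide one bit in $O(m)$ signs. No $2m$ adaptively chosen signs reveal the bit, yet it changes the value of a convex problem of size $O(m)$ by order $m$ (Appendix E). We then encode each sign in the frequency of a rare label, which makes it expensive to read (Appendix D).

## B PROOF FOR THE BOUND ON THE ESTIMATION ERROR

*Proof of Theorem 1.* Let $w^*$ attain $F$, and put $\ell_i^*=\ell_i(\langle\phi_i,w^*\rangle)$. Comparison with $w=0$ gives $F\le N$. Hence
$$\sum_i\ell_i^*\le N,\qquad \|w^*\|^2\le2N,\qquad \ell_i^*\le1+\sqrt{2N}\le3\sqrt N.$$
By optimality, there are subgradients $\alpha_i\in[-1,1]$ of $\ell_i$ at $\langle\phi_i,w^*\rangle$ such that $w^*=-\sum_iv_i$, where $v_i=\alpha_i\phi_i$.

Let $\xi_i$ indicate that $i\in S$. Define $L_S=\theta^{-1}\sum_i\xi_i\ell_i^*$ and $Y=L_S-\sum_i\ell_i^*$. Evaluating the subset objective at $w^*$, and bounding the variance of $Y$, gives
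$$F_\theta(S)\le F+Y,\qquad \mathbb EY^2\le 3N^{3/2}/\theta.\tag2$$

**A bound from below.** Write $w=w^*+h$ and $t_i=\langle v_i,h\rangle$. Since $a_+\ge(1-\eta)a+\eta|a|$ for $\eta\le1/2$,
$$\begin{aligned}\ell_i(\langle\phi_i,w\rangle)&\ge(\ell_i^*+t_i)_+&&\text{// convexity and nonnegativity}\\&\ge(1-2\eta)\ell_i^*+(1-\eta)t_i+\eta|t_i|.&&\text{// triangle inequality}\end{aligned}$$
Next, $\langle w^*,h\rangle=-\sum_it_i$ and $\eta\langle w^*,h\rangle\ge-2\eta^2N-\|h\|^2/4$. Thus
$$\tfrac12\|w\|^2\ge\tfrac12\|w^*\|^2-(1-\eta)\sum_it_i-2\eta^2N+\tfrac14\|h\|^2.$$
Combine these inequalities and replace $h$ by $h/\theta$. This yields
$$F_\theta(S)\ge F+Y-2\eta L_S-2\eta^2N-\Delta/\theta^2,\tag3$$
where
$$\Delta=\sup_h\Big\{\sum_i(\theta-\xi_i)t_i-\eta\sum_i\xi_i|t_i|-\tfrac14\|h\|^2\Big\}.$$
We dropped a factor $1-\eta$ from the first sum. By the symmetry $h\mapsto-h$, this can only increase the supremum.

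**Symmetrization.** With $\psi(t)=t+\eta|t|/2$, the expression in braces equals
$$\sum_i(\theta-\xi_i)\psi(t_i)-\frac\eta2\sum_i(\theta+\xi_i)|t_i|-\tfrac14\|h\|^2.$$
Write $\theta=\mathbb E\xi_i'$ for an independent copy $\xi'$, and apply Jensen's inequality. Swapping $\xi_i$ and $\xi_i'$ at random introduces independent uniform signs $\sigma_i$. Splitting the supremum in two gives
$$\mathbb E\Delta\le2\,\mathbb E\sup_h\Big\{\sum_{i\in S}\Big(\sigma_i\psi(t_i)-\frac\eta2|t_i|\Big)-\tfrac18\|h\|^2\Big\}.$$

We use the contraction inequality of Meir and Zhang (2003). For an $L$-Lipschitz $\psi$ and any function $A(h)$, it states that
$$\mathbb E\sup_h\Big\{A(h)+\sum_i\sigma_i\psi(t_i)\Big\}\le\mathbb E\sup_h\Big\{A(h)+L\sum_i\sigma_it_i\Big\}.$$
We may take $L=2\sqrt{2/\pi}\ge 5/4$. Let $g_i$ be independent standard normals with signs $\sigma_i$, so that $L\sigma_i=\mathbb E[2g_i\mid\sigma_i]$. Apply Jensen's inequality again and replace $h$ by $8h$:
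$$\mathbb E\Delta\le32\,\mathbb E\sup_h\Big\{\sum_{i\in S}\Big(g_it_i-\frac\eta4|t_i|\Big)-\tfrac12\|h\|^2\Big\}\le\frac{1024\,\bar d(\theta)}{\eta^2}.$$
The last step is Lemma 6, applied conditionally on $S$, together with Lemma 10(a).

**Conclusion.** By (2) and (3),
$$\mathbb E|F_\theta(S)-F|\le(3N^{3/2}/\theta)^{1/2}+3\eta N+\frac{1024\,\bar d(\theta)}{\eta^2\theta^2}.$$
Lemmas 11 and 10(b), and the inequality of arithmetic and geometric means, give
$$|\mathcal E-F|\le\frac{3\sqrt{N\bar d(\theta)}}{2\theta}\le\eta N+\frac{\bar d(\theta)}{\eta^2\theta^2}.$$
Add the two bounds and substitute $\theta=M/N$. ∎

**Lemma 6.** *Let $v_1,\dots,v_n$ lie in the unit ball and have Gram matrix $G$. Let $g\sim\mathcal N(0,I_n)$ and $0<\gamma\le1$. With $t_i=\langle v_i,h\rangle$,*
$$\mathbb E\sup_h\Big\{\sum_i\big(g_it_i-\gamma|t_i|\big)-\tfrac12\|h\|^2\Big\}\le\frac2{\gamma^2}\operatorname{tr}\big[G(G+I)^{-1}\big].$$

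*Proof.* We work in the span of the $v_i$. Define $H(t)=\gamma^2t^2/4$ for $|t|\le2/\gamma$, and $H(t)=\gamma|t|-1$ otherwise. Since $0\le H(t)\le\gamma|t|$, replacing $\gamma|t_i|$ by $H(t_i)$ can only increase the supremum. The new maximizer $h(g)$ solves
$$h+\sum_iH'(t_i)v_i=\sum_ig_iv_i.$$
The left side is a bi-Lipschitz bijection of the span, and the right side has a density on the span. Hence $h(g)$ is Lipschitz, and almost surely no $|t_i|$ equals $2/\gamma$.

Let $U=\{i:|t_i|<2/\gamma\}$ and $P=I+\frac{\gamma^2}2\sum_{i\in U}v_iv_i^\top$. Implicit differentiation gives $\partial t_i/\partial g_i=v_i^\top P^{-1}v_i$. By Gaussian integration by parts,
$$\mathbb E\sum_ig_it_i=\mathbb E\sum_iv_i^\top P^{-1}v_i.$$
For $i\notin U$, we have $v_i^\top P^{-1}v_i\le1\le H(t_i)$. For the other indices, let $x$ run over the eigenvalues of $\sum_{i\in U}v_iv_i^\top$. Then, using Lemma 10(a),
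$$\sum_{i\in U}v_i^\top P^{-1}v_i=\sum_x\frac{x}{1+\gamma^2x/2}\le\frac2{\gamma^2}\sum_x\frac x{1+x}\le\frac2{\gamma^2}\operatorname{tr}\big[G(G+I)^{-1}\big].$$
So $\mathbb E\sum_i(g_it_i-H(t_i))$ obeys the claimed bound. The remaining term $-\|h\|^2/2$ is nonpositive. ∎

## C PROOF FOR THE STOPPING CONDITION

*Proof of Theorem 2.* Put $u_j=\varepsilon^3M_j^2/(2C_0N)$. Call a level $j$ with $\theta_j<1$ *bad* if $\bar d(\theta_j)>2u_j$.

Stopping at a bad level requires $u_j\ge\kappa$ and $d(S_j)\le\bar d(\theta_j)/2$. By Lemma 10(c), this has probability at most $e^{-u_j/4}$. Since $u_{j+1}=4u_j$, the sum over all levels is at most $2e^{-\kappa/4}\le\delta/8$.

At a level that is not bad, apply Theorem 1 with $\eta=\varepsilon/48$. Each of its three terms is at most $\varepsilon/12$. By Markov's inequality, each fresh subset has error at most $\varepsilon N$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-\kappa/8}=\delta/4$.

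Finally, $d(S_j)\le d_N$. The rule therefore always ends at a level with
$$M_j\le\bar M:=\max\big\{M_0,\ 2\sqrt{2C_0N(d_N+\kappa)}\,\varepsilon^{-3/2}\big\}.$$
Steps 2 and 3 read at most $2\bar M$ and $(\kappa+2)\bar M$ points in expectation. Step 1 reads the dataset only if $N\le\bar M$. ∎

*Proof of Corollary 3.* With probability at least $1-\delta$, every interval contains $\log p(\boldsymbol y)$. On this event, the stopping condition gives an error of at most $(\mathcal U-\mathcal L)/2\le r|\log p(\boldsymbol y)|$. Once the radius is at most $r|\log p(\boldsymbol y)|/4$, both endpoints have the sign of $\log p(\boldsymbol y)$ and at least half its magnitude. The condition then holds. ∎

## D PROOF FOR THE LOWER BOUND

We use the following proposition, which is proved in Appendix E.

**Proposition 7.** *There are absolute integer constants $R,C\ge1$ with the following property. For each real $x\ge4$, there exist*

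- *an integer $m\in[x/2,x]$, with which we put $n=Rm$;*
- *a Euclidean space $\mathcal M$ of dimension at most $Cm$;*
- *vectors $c_1,\dots,c_J$ in the unit ball of $\mathbb R^n\oplus\mathcal M$, with $J\le Cm$;*
- *two laws $P_0,P_1$ for a vector $\zeta\in\{\pm1\}^n$.*

*With $\operatorname{pen}(z,\mu)=\sum_j\langle c_j,(z,\mu)\rangle_-$, they satisfy:*

*(a) Under $P_0$, with probability at least $0.99$, some $\mu$ has $\operatorname{pen}(\zeta,\mu)+\frac12\|\mu\|^2\le100m$.*

*(b) Under $P_1$, with probability at least $0.99$, all $(z,\mu)$ have $\operatorname{pen}(z,\mu)+\frac14\|z-\zeta\|^2\ge300m$.*

*(c) If a randomized algorithm adaptively reads at most $2m$ coordinates of $\zeta$, its output laws under $P_0$ and $P_1$ are within $1/32$ in total variation.*

*Proof of Theorem 4.* For the upper bound, use Theorem 2 with $\delta=1/6$, and abort after six times its bound on the expected number of reads. Reading all $N$ points is also always possible. The lower bound occupies Sections D.1 to D.6. We use the linear kernel and write $\ell(t)=\log(1+e^{-t})$. Recall that $\ell(-t)=t+\ell(t)$ and $0\le\ell(t)-t_-\le1$.

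### D.1 A scalar problem

For an integer $s\ge1$ with $s^2\le N/256$, define
$$G_\nu(t)=\lceil N/2\rceil\,\ell\Big(\frac t{4s}\Big)+\frac{\nu t}2+\frac{t^2}2,\qquad G^*(\nu)=\min_tG_\nu(t).$$
Let $\nu\in\mathcal I=[N/(256s),N/(32s)]$. Then
$$G_\nu'(4s)\le-\frac N{8s(1+e)}+\frac N{32s}<0,\qquad G_\nu'(40s)\ge-\frac N{4se^{10}}+\frac N{512s}>0.$$
So the minimizer $t_\nu$ lies in $[4s,40s]$. For $\nu\le\nu'$ in $\mathcal I$, evaluating each function at the other's minimizer gives
$$2s(\nu'-\nu)\le G^*(\nu')-G^*(\nu)\le20s(\nu'-\nu).\tag4$$

### D.2 The datasets and their evidence

Take the objects of Proposition 7 and an integer $s$ with
$$ms^2\le cN,\qquad N\le c\,ms^3.\tag5$$
Here $c>0$ is a sufficiently small absolute constant. Note that (5) implies $s\ge c^{-2}$. Put
$$B=\lfloor N/(8n)\rfloor\ge N/(16n),\qquad\rho=1/(16s),\qquad\beta=s/(B\rho)\le1/2.$$

The inputs lie in $\mathbb R\oplus\mathbb R^n\oplus\mathcal M$. Let $e_0,e_1,\dots,e_n$ be the standard basis of the first two summands. Draw $\zeta\sim P_b$ for $b\in\{0,1\}$, and form the following dataset.

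- There are $\lceil N/2\rceil$ points at $e_0/(4s)$, labelled $+1$.
- There are $s$ points at each $c_j$, labelled $+1$.
- For each $1\le i\le n$ and each sign $\pm$, there is a *group* of $B$ points at $(e_0\pm e_i)/2$. Given $\zeta$, each is independently labelled $-1$ with probability $\rho(1\mp\beta\zeta_i)$, and $+1$ otherwise.
- All remaining points lie at $0$ and are labelled $+1$.

The first three items use at most $N$ points by (5). The inputs are deterministic and lie in the unit ball of a space of dimension at most $C_2m$, where $C_2=1+R+C$.

Let $\nu_{i,\pm}$ count the negative labels in each group, and let $\nu$ be their total. Define $\chi\in\mathbb R^n$ by
$$(\nu_{i,-}-\nu_{i,+})/2=s(\zeta_i+\chi_i).$$
Given $\zeta$, the count $\nu$ has mean $\bar\nu=2nB\rho\in[N/(128s),N/(64s)]$ and variance at most $\bar\nu$. The vector $\chi$ has mean zero, and $\mathbb E\|\chi\|^2\le\bar\nu/(4s^2)\le cm$. So with probability at least $0.98$,
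$$|\nu-\bar\nu|\le10\sqrt{\bar\nu},\qquad\|\chi\|^2\le m/R.$$
On this event $\nu\in\mathcal I$ and $|\langle\chi,\zeta\rangle|\le m$. By (4) and (5), also $|G^*(\nu)-G^*(\bar\nu)|\le25\sqrt{Ns}\le ms^2$.

At $w=(t,sz,s\mu)$, the objective defining $F$ equals
$$a_0+G_\nu(t)+s^2\Big[\tfrac12\|z\|^2-\langle\zeta+\chi,z\rangle+\tfrac12\|\mu\|^2+\operatorname{pen}(z,\mu)\Big]+\operatorname{Rem}.\tag6$$
Here $a_0$ is the constant loss of the points at $0$, and
$$\operatorname{Rem}=s\sum_j\big[\ell(\langle c_j,w\rangle)-\langle c_j,w\rangle_-\big]+B\sum_{i,\pm}\ell\Big(\frac{t\pm sz_i}2\Big)\ge0.$$
Define the deterministic number $\Phi=a_0+G^*(\bar\nu)-s^2n/2$.

**Case $b=0$.** Choose $t=t_\nu$, $z=\zeta$, and $\mu$ from Proposition 7(a). Then $\operatorname{Rem}\le sJ+Ne^{-s}\le ms^2$. Lemma 11 and (5) give $\mathcal E-F\le\frac32\sqrt{C_2mN}\le ms^2$. With probability at least $0.97$, therefore,
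$$\mathcal E\le\Phi+104\,ms^2.\tag7$$

**Case $b=1$.** For every $z$,
$$\begin{aligned}\tfrac12\|z\|^2-\langle\zeta+\chi,z\rangle&=\tfrac12\|z-\zeta\|^2-\tfrac n2-\langle\chi,\zeta\rangle-\langle\chi,z-\zeta\rangle\\&\ge\tfrac14\|z-\zeta\|^2-\tfrac n2-2m.\end{aligned}$$
By Proposition 7(b), with probability at least $0.97$,
$$\mathcal E\ge F\ge\Phi+297\,ms^2.\tag8$$

### D.3 The cost of distinguishing the datasets

Only the group labels are random. They are conditionally i.i.d. within each group, so we may assume that each group is read in a fixed order.

The Kullback–Leibler divergence between the Bernoulli laws with means $\rho(1\pm\beta)$ is at most $16\rho\beta^2$. Let $Q=\lfloor(400R\beta)^{-2}/\rho\rfloor$. Consider the first $\min(Q,B)$ labels in each of the two groups of index $i$. By Pinsker's inequality, their joint laws for $\zeta_i=1$ and $\zeta_i=-1$ are within $1/(100R)$ in total variation. The two laws thus share a mixture component of weight $1-1/(100R)$.

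We simulate the labels by reading coordinates of $\zeta$. Flag each $i$ independently with probability $1/(100R)$. For a flagged index, read $\zeta_i$ and draw its initial labels from the corresponding remaining component. For an unflagged index, draw them from the shared component. In addition, read $\zeta_i$ whenever the algorithm goes beyond $Q$ labels in a group of index $i$, and draw the later labels from their true law.

There are at most $m$ flags with probability at least $0.99$. An algorithm that reads at most $m(Q+1)$ labels causes at most $m$ additional reads of $\zeta$. By Proposition 7(c), its output laws for $b=0$ and $b=1$ are within $1/32+0.02$ in total variation.

Suppose $\varepsilon N\le ms^2$. By (7) and (8), a correct estimator has output laws at distance at least $1/3-0.06$. The number of labels it reads must therefore exceed
$$m(Q+1)=\Omega\Big(\frac{mB^2\rho}{s^2}\Big)=\Omega\Big(\frac{N^2}{ms^3}\Big).\tag9$$

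### D.4 The one-dimensional term

Suppose first that $N^{-1/4}\le\varepsilon\le1/1024$. Put $s=\lfloor\sqrt N/16\rfloor$, $\rho=1/(16s)$, $B=\lfloor N/4\rfloor$ and $\beta=256\varepsilon$. Use $\lceil N/2\rceil$ positive points at $1/(4s)$, and $B$ points at $1/2$ that are independently negative with probability $\rho(1\pm\beta)$. The sign is the hypothesis to be tested. All other points are positive and lie at $0$.

By Chebyshev's inequality, the number $\nu$ of negative labels is within $\beta B\rho/2$ of its mean with probability at least $0.99$. Then $\nu\in\mathcal I$, and Lemma 11 gives
$$0\le\mathcal E-a_0-G^*(\nu)\le Ne^{-2s}+\tfrac32\sqrt N<\varepsilon N.$$
By (4), the values of $G^*(\nu)$ under the two hypotheses are separated by at least $2s\beta B\rho\ge4\varepsilon N$. A correct estimator thus distinguishes the hypotheses with constant advantage. Each read contributes at most $16\rho\beta^2$ to the divergence, so $\Omega(\sqrt N/\varepsilon^2)$ reads are needed.

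For $\varepsilon<N^{-1/4}$, apply this bound at accuracy $N^{-1/4}$. Altogether,
$$M^*=\Omega\big(\min\{N,\sqrt N\varepsilon^{-2}\}\big).\tag{10}$$

### D.5 Choice of parameters

Let $x=\min\{d/C_2,\ c^2\varepsilon^3N\}$. If $x\ge4$, take $m$ from Proposition 7 and $s=\lceil\sqrt{\varepsilon N/m}\,\rceil$. Then $\varepsilon N\le ms^2\le4\varepsilon N$ and $s\ge1/(c\varepsilon)$. So (5) holds for $\varepsilon\le c/4$, and $d_N\le C_2m\le d$. Now (9) gives
$$M^*=\Omega\big(\sqrt{Nm}\,\varepsilon^{-3/2}\big)=\Omega\big(\min\{N,\sqrt{Nd}\,\varepsilon^{-3/2}\}\big).$$
If $x<4$, then $d=O(1)$ or $N=O(\sqrt N\varepsilon^{-3/2})$, and the last bound already follows from (10). Combining it with (10) proves part (a).

### D.6 Laplace regression

We need three facts from the construction in Appendix E. It has a depth $H\le\sqrt{2\log_2m}$ and a constant $\lambda=2000$. It satisfies $\sum_jc_j=H\lambda m\,\bar c$ for a vector with $\|\bar c\|\le1$. The witness in Proposition 7(a) has $\langle\bar c,(\zeta,\mu)\rangle=1$.

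Modify the dataset of Section D.2 as follows. The points at $e_0/(4s)$ get target $1$, and all others get target $0$. A group point keeps its input if its label was negative, and otherwise moves to $0$. Each input $c_j$ becomes $c_j/2$. Finally, $\nu_0=sH\lambda m$ of the filler points move from $0$ to $(e_0-\bar c)/2$. Since $ms^2\le4\varepsilon N$, the restriction on $\varepsilon$ ensures that $\nu_0\le N/(32s)$.

Because $|a|=a+2a_-$, the points $c_j/2$ contribute
$$s^2\operatorname{pen}(z,\mu)+\tfrac12s\nu_0\langle\bar c,(z,\mu)\rangle.$$
For the group points and the $\nu_0$ new points, use $|a|\ge a$. The new points cancel the linear term just displayed and add $\nu_0t/2$. Hence (6) holds with $a_0=0$, with a nonnegative remainder that vanishes at the witness, and with
$$G_\nu(t)=\lceil N/2\rceil\,\Big|1-\frac t{4s}\Big|+\frac{(\nu+\nu_0)t}2+\frac{t^2}2.$$
For $\nu\in\mathcal I$, this function is minimized at $t=4s$, so (4) holds. Inequalities (7) and (8) follow as before.

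Reading a group point reveals the same Bernoulli variable as in the logistic case, so (9) is unchanged. The same substitution with $\nu_0=0$ gives (10). Section D.5 now proves part (b). ∎

## E PROOF FOR THE HIDDEN BIT

### E.1 Construction

Let $\mathbb F_j$ be the field with $q_j=2^{j+2}$ elements. Put $W_j=q_0\cdots q_{j-1}=2^{j(j+3)/2}$. Choose $H\ge1$ with $W_H\le x<W_{H+1}$. Take $T=\lfloor x/W_H\rfloor<q_H$ trees of height $H$, in which each node of height $j\ge1$ has one child for every $t\in\mathbb F_{j-1}$. This forest has $m=TW_H\in[x/2,x]$ leaves and $m/W_j$ nodes of height $j$. Also $m\ge4$ and $H\le\sqrt{2\log_2m}$.

**Symbols.** A node $v$ of height $j$ carries a symbol $a_v\in\mathbb F_j$. Under hypothesis $b\in\{0,1\}$, every root carries $b$. Fix injections $a\mapsto(a',a'')$ from $\mathbb F_j$ into $\mathbb F_{j-1}^2$. Each internal node draws an independent uniform $r_v\in\mathbb F_{j-1}$ and gives its child $t$ the symbol
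$$r_v+a_v't+a_v''t^2.$$
Let $u\in\{0,1\}^{4m}$ concatenate the indicator vectors of the leaf symbols, so that $\|u\|^2=m$.

**The space $\mathcal M$.** An element $\mu$ assigns real numbers $\mu_v(a,r)$, for $(a,r)\in\mathbb F_j\times\mathbb F_{j-1}$, to each internal node of height $j$. Its marginal there is $\pi_v(a)=\sum_r\mu_v(a,r)$. To each leaf it assigns a vector $\mu_v=\pi_v\in\mathbb R^4$. We impose two sets of linear constraints.

- For child $t$ of $v$, the marginal at a symbol $\tilde a$ is the sum of $\mu_v(a,r)$ over all pairs with $r+a't+a''t^2=\tilde a$.
- At each root, $\pi_v(a)=0$ for $a\ne0$.

Let $\pi(\mu)\in\mathbb R^{4m}$ collect the leaf vectors, and let $j(v)$ be the height of $v$. With $\lambda=2000$, define
$$\|\mu\|^2=\lambda^{-2}\sum_vW_{j(v)}^{1/2}\|\mu_v\|_2^2,\qquad\operatorname{neg}(\mu)=\sum_{v\text{ internal}}W_{j(v)}\sum_{a,r}\mu_v(a,r)_-.$$

**The signs.** Choose an absolute constant $\sigma\ge1$ so large that the four laws $\mathcal N(e_a,\sigma^2I_4)$, centred at the standard basis vectors, share a mixture component of weight $63/64$. By Lemma 12, there are an absolute $R$ and a matrix $A\in\mathbb R^{Rm\times4m}$ with $A^\top A=I$ and
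$$\|A_U\|\le1/(2\lambda\sigma)\quad\text{for every set $U$ of at most $\lambda^3m$ rows}.\tag{11}$$
Let $g\sim\mathcal N(0,\frac2\pi I)$ be independent of $u$. Define
$$\zeta=\operatorname{sign}(\lambda Au+g),\qquad\operatorname{pen}(z,\mu)=2\|A^\top z-\pi(\mu)\|_1+\operatorname{neg}(\mu).$$
The law of $\zeta$ under hypothesis $b$ is $P_b$.

### E.2 Proof of Proposition 7

**Size.** The first term of $\operatorname{pen}$ is a sum of negative parts of $8m$ linear functionals, each of norm at most $2+2\lambda$. Height $j$ contributes at most $q_j^2m/W_j$ functionals to $\operatorname{neg}$, each of norm at most $\lambda W_j^{3/4}$. Split every functional into equal pieces of norm at most one, and call the resulting vectors $c_1,\dots,c_J$. Since $\sum_jq_j^2W_j^{-1/4}<\infty$, both $J$ and $\dim\mathcal M$ are $O(m)$.

**Recovery of $u$.** Let $\Gamma(t)=\mathbb E\operatorname{sign}(t+g_1)$. Then $\Gamma'(t)=e^{-\pi t^2/4}$, so $|\Gamma(t)-t|\le|t|\min(1,t^2)$.

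The vector $\lambda Au$ has norm $\lambda\sqrt m$. At most $\lambda^3m$ of its coordinates have square above $1/\lambda$, and by (11) these coordinates have norm at most $\sqrt m$. Treating them separately from the rest gives
$$\|\Gamma(\lambda Au)-\lambda Au\|\le2\sqrt m.$$
Given $u$, the signs are independent, so $\mathbb E\|A^\top(\zeta-\Gamma(\lambda Au))\|^2\le4m$. With probability at least $0.99$, we therefore have $\|A^\top\zeta-\lambda u\|\le22\sqrt m$, and hence
$$\|A^\top\zeta-\lambda u\|_1\le44m.\tag{12}$$

**Part (a).** Let $\mu$ put mass $\lambda$ on $(a_v,r_v)$ at each internal node and on $a_v$ at each leaf. For $b=0$, this is an element of $\mathcal M$ with $\pi(\mu)=\lambda u$ and $\operatorname{neg}(\mu)=0$. Moreover, $\|\mu\|^2=m\sum_{j\le H}W_j^{-1/2}\le2m$. On the event (12), we obtain $\operatorname{pen}(\zeta,\mu)+\frac12\|\mu\|^2\le89m$.

**Part (b).** Lemma 8, inequality (12) and the triangle inequality give
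$$\operatorname{pen}(z,\mu)\ge500m-88m-4\sqrt m\,\|z-\zeta\|\ge396m-\tfrac14\|z-\zeta\|^2.$$

**Part (c).** It suffices to consider deterministic algorithms. Each possible transcript $o$ specifies a set $U$ of at most $2m$ coordinates and a sign pattern on it. For $y\in\mathbb R^{4m}$, let $h_o(y)$ be the probability that $\lambda A_Uy+g'$ has this pattern, where
$$g'\sim\mathcal N\big(0,\tfrac2\pi I-\lambda^2\sigma^2A_UA_U^\top\big).$$
This covariance is positive definite by (11). Let $Z$ be standard normal. For every $u\in\mathbb R^{4m}$, the transcript $o$ then has probability $\mathbb Eh_o(u+\sigma Z)$.

These probabilities sum to one for every $u$. Gaussian convolution is injective on bounded functions, so $\sum_oh_o=1$ almost everywhere. The transcript can thus be generated from $u+\sigma Z$ alone.

By the choice of $\sigma$, the vector $u+\sigma Z$ can in turn be generated by revealing each leaf symbol independently with probability $1/64$. Lemma 9 completes the proof.

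**The facts used in Section D.6.** In $\sum_jc_j$, the functionals from the $\ell_1$ term cancel in pairs. The constraints give all nodes of a tree the same total mass. The remaining functionals therefore sum to $H\mathbf 1^\top\pi(\mu)$. Let $\bar c$ represent the functional $\mathbf 1^\top\pi(\mu)/(\lambda m)$. Its norm is at most $2/\sqrt m\le1$, and it equals $1$ at the witness of part (a). ∎

**Lemma 8.** *If $b=1$, every $\mu\in\mathcal M$ satisfies $2\|\pi(\mu)-\lambda u\|_1+\operatorname{neg}(\mu)\ge\lambda m/4$.*

*Proof.* Fix one tree, and let $\tau\in\mathbb R$ be the common total mass of its nodes. Put $D_v=\tau-\pi_v(a_v)$.

Consider an internal node $v$ with $q$ children. Let $\omega(a,r)$ be the fraction of children to which the pair $(a,r)$ assigns their true symbol. If $a\ne a_v$, then $\omega(a,r)\le2/q$, because a nonzero polynomial of degree at most two has at most two roots. The constraints give
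$$\frac1q\sum_{v'\text{ child of }v}D_{v'}-\Big(1-\frac2q\Big)D_v=\sum_{a,r}\mu_v(a,r)\Big[1-\omega(a,r)-\Big(1-\frac2q\Big)\mathbf 1_{a\ne a_v}\Big].$$
Each bracket lies in $[0,1]$, so the right side is at least $-\sum_{a,r}\mu_v(a,r)_-$.

Let $\bar D_j$ and $n_j$ be the averages of $D_v$ and of $\sum_{a,r}\mu_v(a,r)_-$ over the nodes of height $j$. We have shown that
$$\bar D_{j-1}\ge(1-2/q_{j-1})\bar D_j-n_j.$$
The root carries the symbol $1$, where its marginal vanishes, so $\bar D_H=\tau$. Hence $\bar D_0+\sum_jn_j\ge\gamma\tau$, where $\gamma=\prod_{j=1}^H(1-2^{-j})\in[1/4,1]$.

Let $E$ be the average of $\|\pi_v-\lambda e_{a_v}\|_1$ over the leaves. Then $\bar D_0\le E$ and $\tau\ge\lambda-E$. It follows that $2E+\sum_jn_j\ge\lambda/4$. Multiply by $W_H$ and sum over the trees. ∎

**Lemma 9.** *Reveal each leaf symbol independently with probability $1/64$. The laws of the observations for $b=0$ and $b=1$ are within $1/32$ in total variation.*

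*Proof.* Call a leaf *exposed* if it is revealed. Call an internal node exposed if at least two of its children are. Condition on the set of revealed leaves.

We claim that the observations below an unexposed node have a law that does not depend on its symbol. This is clear for a leaf. For an internal node, the subtrees are independent given the children's symbols. By induction, only the symbols of exposed children matter. There is at most one such child, and its symbol is uniform. This proves the claim.

Let $p_j$ be the probability that a node of height $j$ is exposed. Then $p_0=1/(4q_0^2)$ and $p_j\le q_{j-1}^2p_{j-1}^2/2$. By induction, $p_j\le1/(4q_j^2)$. Some root is therefore exposed with probability at most $Tp_H\le1/(4q_H)\le1/32$. ∎

## F UTILITY PROOFS

**Lemma 10.** *(a) The effective dimension of a family of vectors does not increase when vectors are deleted or multiplied by scalars in $[-1,1]$.*

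*(b) We have $\bar d(\theta)\ge\theta d_N$.*

*(c) A $\theta$-subset satisfies $\mathbb P\big(d(S)\le\bar d(\theta)/2\big)\le e^{-\bar d(\theta)/8}$.*

*Proof.* Let $\Sigma_S=(I+\sum_{i\in S}\phi_i\phi_i^\top)^{-1}$ and $\tau_i(S)=\phi_i^\top\Sigma_S\phi_i$. Then
$$d(S)=\operatorname{tr}(I-\Sigma_S)=\sum_{i\in S}\tau_i(S).$$
Part (a) holds because inversion reverses the positive semidefinite order. For the same reason $\tau_i(S)\ge\tau_i(\{1,\dots,N\})$, which gives (b).

For $i\in S$, the Sherman–Morrison formula gives
$$0\le d(S)-d(S\setminus i)=\frac{\phi_i^\top\Sigma_{S\setminus i}^2\phi_i}{1+\phi_i^\top\Sigma_{S\setminus i}\phi_i}\le\tau_i(S)\le1.$$
These differences lie in $[0,1]$ and sum to at most $d(S)$. So $d(S)$ is a self-bounding function of independent variables. Any such function $X$ satisfies $\mathbb P(X\le\mathbb EX-t)\le e^{-t^2/(2\mathbb EX)}$ (Boucheron et al., 2013, Theorem 6.12). This proves (c). ∎

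**Lemma 11.** *Under Assumption A, $F\le\mathcal E\le F+\frac32\sqrt{Nd_N}$.*

*Proof.* By strong convexity, the objective at $w$ is at least $F+\frac12\|w-w^*\|^2$. Integrating gives $e^{-\mathcal E}\le e^{-F}$.

For the other direction, take $\Sigma$ and $\tau_i$ from the preceding proof, with $S$ the full dataset. Jensen's inequality with the trial law $\mathcal N(w^*,\Sigma)$ gives
$$\begin{aligned}\mathcal E&\le\sum_i\big(\ell_i^*+\sqrt{\tau_i}\big)+\operatorname{KL}\big(\mathcal N(w^*,\Sigma)\,\|\,\mathcal N(0,I)\big)&&\text{// Lipschitz losses}\\&\le F+\sqrt{Nd_N}+\tfrac12\log\det(I+K).&&\text{// Cauchy–Schwarz and }\Sigma\preceq I\end{aligned}$$
Finally, $\log(1+x)\le\sqrt x\,\sqrt{x/(1+x)}$ for $x\ge0$. Summing over the eigenvalues of $K$ gives $\log\det(I+K)\le\sqrt{d_N\operatorname{tr}K}\le\sqrt{Nd_N}$. ∎

**Lemma 12.** *For every integer $k\ge1$ and every $\eta>0$, there is an integer $R$ with the following property. For each $m\ge1$, some $A\in\mathbb R^{Rm\times4m}$ has $A^\top A=I$ and $\|A_U\|\le\eta$ for all sets $U$ of at most $km$ rows.*

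*Proof.* Consider a standard Gaussian $a\times b$ matrix. With probability at least $1-2e^{-t^2/2}$, its largest singular value is at most $\sqrt a+\sqrt b+t$ and its smallest is at least $\sqrt a-\sqrt b-t$ (Vershynin, 2012, Corollary 5.35).

Let $G$ be standard Gaussian of size $Rm\times4m$, with $R$ large. Apply this fact to $G$ with $t=2\sqrt m$. Apply it also to each of its at most $(eR)^{km}$ submatrices of $km$ rows, with $t=2\sqrt{km\log(eR)}$. All the bounds hold together with positive probability. In that case $A=G(G^\top G)^{-1/2}$ satisfies
$$\|A_U\|\le\frac{\sqrt k+2+2\sqrt{k\log(eR)}}{\sqrt R-4},$$
which is at most $\eta$ for large $R$. ∎
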